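\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Prob}{\mathbf{P}}
\newcommand{\hist}{\mathcal{F}_{n-1}}
\newcommand{\thetabf}{\bm{\theta}}
\newcommand{\Psibf}{\bm{\Psi}}
\newcommand{\psibar}{\overline{\bm{\psi}}}
\newcommand{\w}{\bm{w}}

\title{A Short Proof of the Optimality of Top-Two Sampling\\ for Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Russo's theorem on top-two probability sampling, top-two value sampling and top-two Thompson sampling. The theorem says that under these rules the posterior probability of a wrong answer decays exponentially, and that the exponent is the largest possible given the share of measurements spent on the best design.

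The original proof first develops a theory of posterior consistency, uses it to show that every design is measured infinitely often, and then turns to large deviations. We show that the large deviations estimate is enough by itself. It yields one inequality obeyed by all three rules, and summing that inequality over time in two ways gives the optimal exponent. The argument also asks less of the prior, whose density need not be bounded above or below.
\end{abstract}

\section{Introduction}
This paper revisits the analysis of top-two sampling, a family of Bayesian rules introduced by \citet{russo} for finding the best of $k$ designs from noisy measurements. At each step such a rule uses the posterior to name a leader and a challenger. It measures the leader with probability $\beta$ and the challenger otherwise. Russo's main theorem states that the posterior probability of a wrong answer then decays exponentially, and that no rule spending a share $\beta$ of its effort on the best design has a larger exponent. The right choice of $\beta$ is optimal among all rules, and $\beta=1/2$ loses at most a factor of two.

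The rules take a few lines to describe, but the proof is long. One reason is that it works on two scales. A large deviations estimate describes the posterior after $n$ measurements up to factors $e^{o(n)}$, and this governs the choice of challenger. To show that the best design becomes the leader, however, the proof separates designs measured finitely often from those measured infinitely often. An estimate with error $e^{o(n)}$ cannot see that distinction, so a second, finer analysis of the posterior is required.

We show that \emph{the finer analysis can be dropped}. The proof has three steps.
\begin{enumerate}
\item {\bf One inequality:} A design is exponentially unlikely to be measured if the evidence that some other design beats it is much larger than the overall evidence for the true answer. This holds whichever design is the leader.
\item {\bf Evidence grows linearly:} If the overall evidence at time $n$ were small, then at each earlier time only one of the well-measured designs could have received appreciable effort. But a top-two rule never gives one design more than $\max\{\beta,1-\beta\}$ of a step, so the efforts would not add up to $n$.
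\item {\bf No design exceeds its optimal share:} By step 2 the best design receives a share $\beta$. The same inequality then caps the share of every other design at its optimal value.
\end{enumerate}

\subsection{Main Contributions}
The contribution is a simpler proof of Theorem 1 of \citet{russo}, covering all three algorithms, one-dimensional exponential families, and correlated priors. Beyond elementary analysis, it uses only the strong law for martingales and the formulas for the mean and variance in an exponential family.

The new step is the second. It replaces the following parts of the original proof: the martingale results for finite and infinite measurement effort, the comparison of the posterior with a product measure, the consistency and anti-consistency results, and the arguments that each algorithm samples every design infinitely often. The remaining steps are also shortened. One Laplace estimate covers both probabilities and values, the three algorithms are handled together, and the optimal allocation never has to be characterized. Since the comparison with a product measure is gone, so are the bounds on the prior density.

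\subsection{Related Literature}
\paragraph{Posterior Convergence of Top-Two Rules.}
Several ingredients below come from \citet{russo} and are proved again here. They are the posterior large deviations estimate, the reduction of the exponent to pairwise comparisons, the bound on the sampling probabilities of top-two Thompson sampling, the idea that an over-measured design stops being chosen, and the scaling argument for the factor of two. Analogous theorems were proved by \citet{qin17} for a top-two version of expected improvement, and by \citet{shang} for top-two Thompson sampling with conjugate Gaussian and Beta priors. \citet{shi} treat contextual problems and more general observation models, with prior densities bounded above and below. \citet{qinyou} remove the tuning parameter in the Gaussian case.

\paragraph{Sufficient Exploration.}
The sample complexity analyses of \citet{qin17}, \citet{shang} and \citet{jourdan22} begin by showing that every design eventually has at least $\sqrt{n/k}$ measurements. From them we borrow the idea of singling out the best of the well-measured designs. Closest to our second step is a counting argument of \citet{jourdan23}. For a rule based on empirical means, they bound the number of rounds with a poor leader by charging each to an under-sampled arm. All of these arguments rest on concentration bounds adapted to the sample size of each arm. Here the threshold for being well measured is proportional to $n$, which is why an estimate with error $o(n)$ suffices.

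\paragraph{Large Deviations and Optimal Allocations.}
Max-min exponents of the kind below go back to \citet{chernoff} and, in ranking and selection, to \citet{glynn}. Uniqueness of the optimal allocation was shown by \citet{garivier}; we give a direct argument for the part we need. Our posterior estimate is an instance of Laplace's method. See \citet{ganesh} for large deviations of posteriors under i.i.d.\ sampling.

\section{Problem Formulation}
There are $k\geq2$ designs. At time $n$ an allocation rule uses the past observations, and possibly randomization, to choose a design $I_n$, and observes $Y_{n,I_n}$. The vector $(Y_{n,1},\ldots,Y_{n,k})$ is independent of the past and of $I_n$. Its $i$th entry has density $p(y|\theta_i^*)$, where
\[
p(y|\theta)=h(y)\exp\{\theta T(y)-A(\theta)\}
\]
is a nondegenerate exponential family. The function $A$ is twice differentiable and $T$ is strictly increasing, so larger parameters give larger means. As in \citet{russo}, the entries of the true parameter $\thetabf^*$ are fixed and distinct. For the analysis we label the designs so that
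\[
\theta_1^*>\theta_2^*>\cdots>\theta_k^*.
\]

\paragraph{Prior and Posterior Distributions.}
The prior $\Pi_1$ lives on a set $\Theta\subset\mathbb{R}^k$ containing $\thetabf^*$. The posterior at time $n$ is $\Pi_n(d\thetabf)\propto L_{n-1}(\thetabf)\Pi_1(d\thetabf)$, where $L_n(\thetabf)=\prod_{t\leq n}p(Y_{t,I_t}|\theta_{I_t})$.

\paragraph{Optimal Action Probabilities.}
Put $\Theta_i=\{\thetabf\in\Theta:\theta_i>\max_{j\neq i}\theta_j\}$ and $\alpha_{n,i}=\Pi_n(\Theta_i)$. The posterior probability of a wrong answer is $\Pi_n(\Theta_1^c)$, where $\Theta_1^c=\Theta\setminus\Theta_1$.

\paragraph{Further Notation.}
Let $\mathcal{F}_n$ be generated by the first $n$ choices and observations. The effort given to design $i$ is recorded by
\[
\psi_{n,i}=\Prob(I_n=i\mid\hist),\qquad \Psi_{n,i}=\sum_{t=1}^n\psi_{t,i},\qquad \overline{\psi}_{n,i}=\Psi_{n,i}/n.
\]
Boldface denotes the corresponding vectors, so $\psibar_n$ lies in the probability simplex $\Delta$. The Kullback--Leibler divergence of $p(\cdot|\theta_i^*)$ from $p(\cdot|x)$ is
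\[
d_i(x)=A(x)-A(\theta_i^*)-(x-\theta_i^*)A'(\theta_i^*).
\]
For $\w\in[0,\infty)^k$ define
\[
D_{\w}(\thetabf)=\sum_{i=1}^kw_id_i(\theta_i),\qquad G(\w)=\inf_{\thetabf\in\Theta_1^c}D_{\w}(\thetabf).
\]
We think of $G(\w)$ as the evidence for the true answer that efforts $\w$ provide.

\section{Algorithms}
Each of Russo's algorithms gives design $i$ a score $S_{n,i}$ and uses the scores to choose a leader $\hat I_n$ and a challenger $\hat J_n\neq\hat I_n$. An independent coin then selects $\hat I_n$ with probability $\beta\in(0,1)$ and $\hat J_n$ otherwise.
\begin{itemize}
\item \emph{Top-two probability sampling (TTPS).} The score is $\alpha_{n,i}$. The leader and challenger have the largest and second largest scores, with ties broken arbitrarily.
\item \emph{Top-two value sampling (TTVS).} This is the same rule with the score
\[
V_{n,i}=\int_\Theta\Big(u(\theta_i)-\max_{j\neq i}u(\theta_j)\Big)^+\,\Pi_n(d\thetabf),
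\]
where $u:\mathbb{R}\to\mathbb{R}$ is continuous and strictly increasing.
\item \emph{Top-two Thompson sampling (TTTS).} The score is $\alpha_{n,i}$. The leader is drawn from the distribution $(\alpha_{n,1},\ldots,\alpha_{n,k})$. The challenger is drawn from the same distribution, conditioned to differ from the leader.
\end{itemize}

\section{Main Theoretical Results}
The following assumption is in force throughout. It is implied by Assumption 1 of \citet{russo}, which requires the prior density to be bounded away from zero and infinity.

\begin{assumption}\label{ass}
The set $\Theta=(\underline\theta,\overline\theta)^k$ is bounded, and $A'$ is bounded on $[\underline\theta,\overline\theta]$. The prior has a Lebesgue density and gives positive mass to every nonempty open subset of $\Theta$.
\end{assumption}

The theorem involves the most evidence that a unit of effort can provide, without and with a constraint on the share of the best design:
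\[
\Gamma^*=\max_{\w\in\Delta}G(\w),\qquad \Gamma^*_\beta=\max_{\w\in\Delta:\,w_1=\beta}G(\w).
\]

\begin{theorem}[\citealp{russo}]\label{thm}
The constants $\Gamma^*_\beta$, $\beta\in(0,1)$, are positive. Their maximum equals $\Gamma^*$ and is attained at a unique $\beta^*$. The following hold with probability 1.
\begin{enumerate}
\item Every allocation rule satisfies $\limsup_n-\frac1n\log\Pi_n(\Theta_1^c)\leq\Gamma^*$. For TTPS, TTVS and TTTS with parameter $\beta^*$, the limit exists and equals $\Gamma^*$.
\item For TTPS, TTVS and TTTS with parameter $\beta\in(0,1)$,
\[
\overline\psi_{n,1}\to\beta\qquad\text{and}\qquad-\frac1n\log\Pi_n(\Theta_1^c)\to\Gamma^*_\beta.
\]
Every allocation rule satisfies $\limsup_n-\frac1n\log\Pi_n(\Theta_1^c)\leq\Gamma^*_\beta$ on the sample paths where $\overline\psi_{n,1}\to\beta$.
\item For every $\beta\in(0,1)$,
\[
\frac{\Gamma^*}{\Gamma^*_\beta}\leq\max\left\{\frac{\beta^*}{\beta},\frac{1-\beta^*}{1-\beta}\right\}.
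\]
In particular, $\Gamma^*\leq2\Gamma^*_{1/2}$.
\end{enumerate}
\end{theorem}

The claims about the constants, including part 3, form Lemma \ref{lem:constants}. The bounds for arbitrary rules follow from \eqref{eq:error} and \eqref{eq:upper} below. Proposition \ref{prop:converge} shows that the top-two rules attain them.

\section{Analysis}
This section states the intermediate results and explains how they fit together. Their proofs are in the appendix. Terms written $o(n)$ may depend on the sample path.

\subsection{Posterior Large Deviations}
The only probabilistic limit theorem we need says that a posterior integral is governed by the parameter in its range that is hardest to rule out.

\begin{proposition}\label{prop:ld}
Let $g:\Theta\to[0,\infty)$ be bounded and measurable, with $U=\{g>0\}$ nonempty and open. Under any allocation rule, with probability 1,
\[
-\log\int g\,d\Pi_n=\inf_{\thetabf\in U}D_{\Psibf_n}(\thetabf)+o(n).
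\]
\end{proposition}

The open set $\bigcup_{j\geq2}\Theta_j$ is dense in $\Theta_1^c$ and differs from it only by ties, which have measure zero. Taking $g$ to be its indicator gives
\begin{equation}\label{eq:error}
-\frac1n\log\Pi_n(\Theta_1^c)=G(\psibar_n)+o(1).
\end{equation}

\subsection{The Optimal Exponent}
For $i<j$ and $a,b\geq0$, define
\[
C_{ij}(a,b)=\min_{x\in[\theta_j^*,\theta_i^*]}\big\{a\,d_i(x)+b\,d_j(x)\big\}.
\]
This is the evidence that $i$ beats $j$ when they receive efforts $a$ and $b$. As a minimum of linear functions with bounded nonnegative coefficients, $C_{ij}$ is continuous, nondecreasing and homogeneous of degree one. It vanishes if $a=0$ or $b=0$. Since $d_i$ and $d_j$ have no common zero,
\begin{equation}\label{eq:c}
C_{ij}(a,b)\geq c\min\{a,b\},\qquad\text{where } c=\min_{i<j}C_{ij}(1,1)>0.
\end{equation}

\begin{lemma}\label{lem:pair}
Let $i<j$.
\begin{enumerate}
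\item[(a)] The minimum of $D_{\w}$ over $\{\thetabf\in\Theta:\theta_j\geq\theta_i\}$ is $C_{ij}(w_i,w_j)$. Hence $G(\w)=\min_{j\geq2}C_{1j}(w_1,w_j)$.
\item[(b)] For $a>0$, $C_{ij}(a,b)$ is strictly increasing in $b$. The minimizer $x$ is unique and determines the ratio $b/a$.
\end{enumerate}
\end{lemma}

Thus $G$ is also continuous, nondecreasing and homogeneous. By continuity and the compactness of $\Delta$,
\begin{equation}\label{eq:upper}
G(\psibar_n)\leq\Gamma^*\ \text{ always},\qquad\text{and}\qquad\limsup_{n\to\infty}G(\psibar_n)\leq\Gamma^*_\beta\ \text{ if }\overline\psi_{n,1}\to\beta.
\end{equation}

\begin{lemma}\label{lem:constants}
Each $\Gamma^*_\beta$ is positive, $\Gamma^*=\max_{\beta\in(0,1)}\Gamma^*_\beta$, the maximizer $\beta^*$ is unique, and part 3 of Theorem \ref{thm} holds.
\end{lemma}

\subsection{Convergence of Top-Two Algorithms}
Fix any of the three algorithms and any $\beta\in(0,1)$. Let $S_n^{(2)}$ be the second largest score at time $n$, and let $\rho=\max\{\beta,1-\beta\}<1$. The way designs are chosen from the scores enters only through the next lemma.

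\begin{lemma}\label{lem:rules}
For all $n$ and $j$, we have $\psi_{n,j}\leq\rho$ and $\psi_{n,j}\leq S_{n,j}/S_n^{(2)}$. If $\sum_{j\geq2}S_{n,j}/S_{n,1}\to0$, then $\psi_{n,1}\to\beta$.
\end{lemma}

Each score $S_{n,j}$ is the posterior integral of a bounded nonnegative function that is positive exactly on $\Theta_j$. Scores are therefore positive, and Proposition \ref{prop:ld} applies to them and to their sums. Note that $D_{\w}$ vanishes at $\thetabf^*\in\Theta_1$, and that $\Theta_j\subset\{\theta_j\geq\theta_i\}$. With Lemma \ref{lem:pair}(a) we obtain, almost surely and for all $i<j$,
\begin{equation}\label{eq:scores}
S_{n,1}=e^{o(n)},\qquad\sum_{l\geq2}S_{n,l}=e^{-G(\Psibf_n)+o(n)},\qquad S_{n,j}\leq e^{-C_{ij}(\Psi_{n,i},\Psi_{n,j})+o(n)}.
\end{equation}
In particular, $S_n^{(2)}\geq\min\{S_{n,1},\max_{l\geq2}S_{n,l}\}\geq e^{-G(\Psibf_n)+o(n)}$. Lemma \ref{lem:rules} now gives the inequality on which the proof rests:
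\begin{equation}\label{eq:key}
\boxed{\ \psi_{n,j}\leq\exp\big\{G(\Psibf_n)-C_{ij}(\Psi_{n,i},\Psi_{n,j})+r_n\big\}\qquad\text{for all $n$ and all $i<j$.}\ }
\end{equation}
Here $r_n=o(n)$, and by passing to running maxima we take $r_n$ nonnegative and nondecreasing. The rest of the argument is deterministic.

It matters that \eqref{eq:key} compares $j$ with \emph{every} better design $i$. We do not yet know that design 1 is measured at all. Even so, as long as $G$ is small, any well-measured design shuts out all the well-measured designs below it. Since one design can absorb at most $\rho$ of each step, $G$ cannot stay small.

\begin{proposition}\label{prop:linear}
With probability 1, $\liminf_nG(\Psibf_n)/n>0$, and consequently $\psi_{n,1}\to\beta$.
\end{proposition}

We then use \eqref{eq:key} once more, with $i=1$. If design $j$ has more than its optimal share, the evidence against it per unit of time exceeds $\Gamma^*_\beta$. By \eqref{eq:upper}, the overall evidence asymptotically does not, so $j$ is almost never measured at such times.

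\begin{proposition}\label{prop:converge}
Let $\w$ be any maximizer in the definition of $\Gamma^*_\beta$. With probability 1, $\psibar_n\to\w$, and hence $-\frac1n\log\Pi_n(\Theta_1^c)\to\Gamma^*_\beta$.
\end{proposition}

\section{Extensions and Open Problems}
We close with two by-products of the proof and one limitation.

\paragraph{General Priors.}
The original proof uses the fact that a design measured finitely often keeps posterior mass bounded away from zero on every interval. Under Assumption \ref{ass} this can fail, although Theorem \ref{thm} still holds. Take $k=2$ and a prior density proportional to $|\theta_1-\theta_1^*|$ where $\theta_2>\theta_2^*$, and to $1$ elsewhere. If only design 1 is measured, the posterior odds of $\{\theta_2>\theta_2^*\}$ are a constant times the posterior mean of $|\theta_1-\theta_1^*|$ under a flat prior, and so tend to zero.

\paragraph{Tuning $\beta$.}
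Suppose the coin at time $n$ has an $\hist$-measurable bias $\beta_n$. On paths where $\beta_n\to\beta\in(0,1)$, inequality \eqref{eq:key} and the last claim of Lemma \ref{lem:rules} are unchanged, and the term $\rho n$ in \eqref{eq:count} becomes $\rho n+o(n)$. Propositions \ref{prop:linear} and \ref{prop:converge} therefore still hold. This recovers Russo's result that $\beta_n\to\beta^*$ yields the exponent $\Gamma^*$.

\paragraph{Tied Designs.}
Distinctness of the suboptimal designs is needed only for the use of \eqref{eq:c} in Proposition \ref{prop:linear}. Two tied designs could share all the effort without violating \eqref{eq:key}, so that case calls for a finer estimate. It lies outside Russo's theorem and is not treated here. See \citet{jourdan22} for a discussion.

\appendix

\section{Preliminaries}
We use two standard facts. First, under $p(\cdot|\theta)$ the statistic $T(Y)$ has mean $A'(\theta)$ and variance $A''(\theta)\in(0,\infty)$. So $d_i$ is strictly convex with minimum $d_i(\theta_i^*)=0$. By Assumption \ref{ass}, all the $d_i$ are bounded on $(\underline\theta,\overline\theta)$ by a constant $K$.

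Second, if the increments of a martingale $M_n$ have uniformly bounded second moments, then $M_n=o(n)$ almost surely. Indeed, $\sum_{t\leq n}(M_t-M_{t-1})/t$ is bounded in $L^2$ and so converges, and Kronecker's lemma applies \citep[Chapter 12]{williams}.

\section{Large Deviations: Proof of Proposition \ref{prop:ld}}
\begin{proof}
\emph{Step 1: Approximate the likelihood.} By the form of the density,
\[
\log\frac{L_n(\thetabf^*)}{L_n(\thetabf)}=D_{\Psibf_n}(\thetabf)+\sum_{i=1}^k\big[M_{n,i}\,d_i(\theta_i)+M'_{n,i}\,(\theta_i^*-\theta_i)\big],
\]
where
\[
M_{n,i}=\sum_{t\leq n}\big(\mathbf{1}(I_t=i)-\psi_{t,i}\big),\qquad M'_{n,i}=\sum_{t\leq n}\mathbf{1}(I_t=i)\big(T(Y_{t,i})-A'(\theta_i^*)\big).
\]
These martingales do not depend on $\thetabf$ and are $o(n)$ almost surely. Their coefficients are bounded, and $|D_{\Psibf_n}-D_{\Psibf_{n-1}}|\leq K$. Hence $L_{n-1}(\thetabf)/L_{n-1}(\thetabf^*)=\exp\{-D_{\Psibf_n}(\thetabf)+o(n)\}$ uniformly on $\Theta$, and
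\begin{equation}\label{eq:ratio}
\int g\,d\Pi_n=e^{o(n)}\,\frac{\int g\,e^{-D_{\Psibf_n}}\,d\Pi_1}{\int e^{-D_{\Psibf_n}}\,d\Pi_1}.
\end{equation}

\emph{Step 2: Apply Laplace's method.} For $\w\in\Delta$ put $f_n(\w)=-\frac1n\log\int g\,e^{-nD_{\w}}\,d\Pi_1$ and $f(\w)=\inf_UD_{\w}$. For every $\delta>0$,
\[
e^{-n(f(\w)+\delta)}\int_{\{D_{\w}<f(\w)+\delta\}}g\,d\Pi_1\ \leq\ e^{-nf_n(\w)}\ \leq\ e^{-nf(\w)}\sup g.
\]
The integral on the left is positive, because $U\cap\{D_{\w}<f(\w)+\delta\}$ is nonempty and open. So $f_n\to f$ pointwise. Since $|D_{\w}-D_{\w'}|\leq K\|\w-\w'\|_1$, every $f_n$ is $K$-Lipschitz, and the convergence is uniform on the compact set $\Delta$. The numerator in \eqref{eq:ratio} is therefore $\exp\{-nf(\psibar_n)+o(n)\}$. The case $g=1$, in which $f=0$, shows that the denominator is $e^{o(n)}$.
\end{proof}

\section{The Error Exponent: Proofs of Lemmas \ref{lem:pair} and \ref{lem:constants}}
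\begin{proof}[Proof of Lemma \ref{lem:pair}]
(a) Suppose $\theta_j\geq\theta_i$, and let $x$ be the point of $[\theta_j^*,\theta_i^*]$ nearest to $\theta_i$. It lies between $\theta_i$ and $\theta_i^*$, so $d_i(x)\leq d_i(\theta_i)$. Either $x=\theta_j^*$ or $\theta_j^*<x\leq\theta_i\leq\theta_j$, so $d_j(x)\leq d_j(\theta_j)$. Thus $D_{\w}(\thetabf)\geq C_{ij}(w_i,w_j)$. Equality holds when $\theta_i=\theta_j$ is a minimizer in the definition of $C_{ij}$ and the other coordinates take their true values. The formula for $G$ follows from $\Theta_1^c=\bigcup_{j\geq2}\{\theta_j\geq\theta_1\}$.

(b) The derivative of $a\,d_i+b\,d_j$ is strictly increasing, negative at $\theta_j^*$ and nonnegative at $\theta_i^*$. The minimizer $x$ is its unique zero. So $x>\theta_j^*$ and $b/a=-d_i'(x)/d_j'(x)$. For $0\leq b'<b$, evaluating at this $x$ gives $C_{ij}(a,b')\leq C_{ij}(a,b)-(b-b')d_j(x)<C_{ij}(a,b)$.
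\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:constants}]
By Lemma \ref{lem:pair}(a), $G(\w)>0$ exactly when all entries of $\w$ are positive. So $\Gamma^*_\beta>0$, every maximizer of $G$ on $\Delta$ has $w_1\in(0,1)$, and $\Gamma^*=\max_\beta\Gamma^*_\beta$.

Let $\w$ and $\w'$ be two such maximizers, and choose $j$ and $x$ attaining $G(\w+\w')$. By homogeneity,
\[
2\Gamma^*\geq G(\w+\w')=\big[w_1d_1(x)+w_jd_j(x)\big]+\big[w_1'd_1(x)+w_j'd_j(x)\big].
\]
The first bracket is at least $C_{1j}(w_1,w_j)\geq\Gamma^*$, and likewise for the second. Hence both equal $\Gamma^*$, and $x$ is the minimizer for both pairs of weights. By Lemma \ref{lem:pair}(b) the pairs $(w_1,w_j)$ and $(w_1',w_j')$ are proportional. The brackets are equal and positive, so the pairs coincide. Thus $\beta^*=w_1$ is unique.

Finally, let $\bm v\in\Delta$ have $v_1=\beta$ and $v_l=w_l(1-\beta)/(1-\beta^*)$ for $l\geq2$. With $\lambda=\max\{\beta^*/\beta,(1-\beta^*)/(1-\beta)\}$ we have $\w\leq\lambda\bm v$ entrywise. So $\Gamma^*=G(\w)\leq\lambda G(\bm v)\leq\lambda\Gamma^*_\beta$. When $\beta=1/2$, $\lambda\leq2$.
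\end{proof}

\section{Analysis of the Top-Two Rules}
\begin{proof}[Proof of Lemma \ref{lem:rules}]
We have $\psi_{n,j}=\beta\,\Prob(\hat I_n=j\mid\hist)+(1-\beta)\,\Prob(\hat J_n=j\mid\hist)$. The two events are disjoint, so $\psi_{n,j}\leq\rho$.

Under TTPS and TTVS, $\psi_{n,j}=0$ unless $S_{n,j}\geq S_n^{(2)}$, which gives the second bound. Under TTTS, $1-\alpha_{n,i}=\sum_{l\neq i}\alpha_{n,l}\geq S_n^{(2)}$ for every $i$, so
\[
\psi_{n,j}=\beta\alpha_{n,j}+(1-\beta)\sum_{i\neq j}\alpha_{n,i}\frac{\alpha_{n,j}}{1-\alpha_{n,i}}\leq\frac{\alpha_{n,j}}{S_n^{(2)}}.
\]

For the last claim, note that $|\psi_{n,1}-\beta|\leq\Prob(\hat I_n\neq1\mid\hist)$. Under the hypothesis, this probability is eventually zero for TTPS and TTVS, and equals $\sum_{j\geq2}\alpha_{n,j}\to0$ for TTTS.
\end{proof}

Now fix a sample path on which \eqref{eq:error}, \eqref{eq:scores} and \eqref{eq:key} hold. Since the $\Psi_{t,j}$ are the partial sums of the $\psi_{t,j}$, for any level $m\geq0$,
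\begin{equation}\label{eq:budget}
\sum_{t:\,\Psi_{t,j}\leq m}\psi_{t,j}\leq m.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Let $\epsilon=(1-\rho)/(2k)$ and fix $n$. Call design $j$ \emph{heavy} at time $t\leq n$ if $\Psi_{t,j}>\epsilon n$. We split the total effort $n=\sum_{t\leq n}\sum_j\psi_{t,j}$ into three parts.
\begin{itemize}
\item By \eqref{eq:budget}, each design receives at most $\epsilon n$ in total while it is not heavy.
\item At each time, the heavy design with the smallest index, if there is one, receives at most $\rho$.
\item For any other heavy design $j$ there is a heavy $i<j$, so $C_{ij}(\Psi_{t,i},\Psi_{t,j})\geq c\epsilon n$ by \eqref{eq:c}. As $G(\Psibf_t)$ and $r_t$ are nondecreasing, \eqref{eq:key} gives $\psi_{t,j}\leq\exp\{G(\Psibf_n)-c\epsilon n+r_n\}$.
\end{itemize}
Adding these up,
\begin{equation}\label{eq:count}
n\leq k\epsilon n+\rho n+kn\exp\{G(\Psibf_n)-c\epsilon n+r_n\}.
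\end{equation}
Since $1-\rho=2k\epsilon$, this rearranges to $G(\Psibf_n)\geq c\epsilon n-r_n+\log\epsilon$, which proves the first claim. By \eqref{eq:scores}, $\sum_{j\geq2}S_{n,j}/S_{n,1}\to0$, and Lemma \ref{lem:rules} gives $\psi_{n,1}\to\beta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:converge}]
By Proposition \ref{prop:linear}, $\overline\psi_{n,1}\to\beta=w_1$. Fix $j\geq2$ and $\delta>0$. By Lemma \ref{lem:pair},
\[
\eta:=C_{1j}(\beta,w_j+\delta)-\Gamma^*_\beta>C_{1j}(\beta,w_j)-G(\w)\geq0.
\]
At times $t$ with $\overline\psi_{t,j}>w_j+\delta$, inequality \eqref{eq:key} with $i=1$ gives
\[
\psi_{t,j}\leq\exp\big\{t\,\big[G(\psibar_t)-C_{1j}(\overline\psi_{t,1},w_j+\delta)\big]+r_t\big\}\leq e^{-\eta t+o(t)},
\]
where the last step uses \eqref{eq:upper} and the continuity of $C_{1j}$. So design $j$ receives finite total effort at these times. At all other times $t\leq n$ we have $\Psi_{t,j}\leq(w_j+\delta)n$, and by \eqref{eq:budget} they contribute at most $(w_j+\delta)n$.

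Since $\delta$ is arbitrary, $\limsup_n\overline\psi_{n,j}\leq w_j$ for every $j$. The entries of $\psibar_n$ and of $\w$ both sum to one, so $\psibar_n\to\w$. By \eqref{eq:error}, $-\frac1n\log\Pi_n(\Theta_1^c)\to G(\w)=\Gamma^*_\beta$.
\end{proof}

\end{document}
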